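\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill q.e.d.\par\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\iu}{\mathrm{i}}

\title{High-order convergent Penalty-Barrier Finite Elements for Regular Optimal Control Problems with Infinitely Many Junctions}
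\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study Neuenhofen's penalty-barrier finite element method for optimal control. For elements of degree $d$, its order was first stated as $(d-3)/4$ and later raised to at most $d/2$. Both results assume that piecewise polynomials approximate an unknown solution well.

We prove approximability instead of assuming it. Consider a smooth non-linear problem with equality, mixed and state constraints of arbitrary orders. Let a minimizer have a piecewise continuous control and multipliers, and satisfy the strengthened Legendre--Clebsch and linear independence conditions. It may have infinitely many junctions. We show that, for every $\eps>0$, it is within $\vartheta$ of a uniformly piecewise smooth function with $\cO(\vartheta^{-\eps})$ pieces.

Consequently, adding $h^{-\eps}$ movable nodes to arbitrary meshes of size $h$ gives order $d$ for the one-sided optimality gap and the squared residual, for every $d\geq1$. Here integrals are exact, and the discrete functional is minimized over a fixed ball around the minimizer. For a class of control-affine problems with state constraints we derive all hypotheses from the data and also bound the gap from both sides.

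Examples show that no fixed subpolynomial number of added nodes suffices, and that neither of the two conditions can be omitted.
\end{abstract}

\section{Introduction}

\paragraph{Problem statement}
Let $\Omega=(t_0,t_E)$, let $t_0<t_1<\dots<t_E$ be finitely many times, and let $\cX:=H^1(\Omega)^{n_y}\times L^2(\Omega)^{n_z}$. As in \cite{N17}, the problem to be solved for $x=(y,z)\in\cX$ is
\begin{equation}\label{eqn:OCP}
\begin{aligned}
\min\quad & F(x):=\int_\Omega f(\dot y,y,z,t)\dd t\\
\text{s.t.}\quad & b\big(y(t_0),\dots,y(t_E)\big)=0,\qquad c(\dot y,y,z,t)=0\ \text{ and }\ z\geq0\ \text{ a.e. in }\Omega .
\end{aligned}
\end{equation}
A candidate with $z\geq0$ is compared with a minimizer $x^\star$ through the optimality gap $F(x)-F(x^\star)$ and the squared residual
\[
r(x):=\|c(\dot y,y,z,\cdot)\|_{L^2(\Omega)}^2+\big|b\big(y(t_0),\dots,y(t_E)\big)\big|^2 .
\]

\paragraph{Numerical solution by penalties and barriers}
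Neuenhofen \cite{N17} proposed to minimize
\begin{equation}\label{eqn:PB}
F_{\omega,\tau}(x):=F(x)+\frac\omega2\|x\|_\cX^2+\frac1{2\omega}r(x)-\tau\sum_{j=1}^{n_z}\int_\Omega\log z_j\dd t
\end{equation}
over piecewise polynomials of degree $d$ on quasi-uniform meshes of size $h$. His main theorem states that gap and residual are $\cO(h^{(d-3)/4})$ for $4\leq d\leq30$. It assumes that both $x^\star$ and the minimizer of \eqref{eqn:PB} in $\cX$ are uniformly smooth on every mesh interval. Neuenhofen and Kerrigan \cite{NK18,NK20} assume that the penalty-barrier minimizer can be approximated with some order $s\in(1/2,d]$, and obtain order $s/2$. The thesis \cite{N22} develops this approach further, again under an approximability hypothesis. Rates for collocation likewise rest on assumed smoothness of the solution \cite{HLMRW}.

Smooth data do not give piecewise smooth solutions. A minimizer loses smoothness at its \emph{junctions}, the times where the set of active constraints changes, and junctions can accumulate. Robbins \cite{Robbins} found this for a state constraint of third order. With non-analytic data it already happens for a bound on the control.

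\paragraph{Methods with movable nodes}
Nita, Kerrigan, Vila and Nie \cite{NKVN} treat the mesh nodes as unknowns and observe superlinear convergence numerically on a chattering problem. Tr\'elat and Mortari \cite{TM} obtain geometric convergence when a finite sequence of analytic arcs is prescribed. Caponigro, Ghezzi, Piccoli and Tr\'elat \cite{CGPT} regularize chattering. They obtain rates from an assumed decay of the switching times, and convergence without a rate for Robbins' phenomenon. Bonnans and Hermant \cite{BH} analyse several state constraints of arbitrary orders under the hypotheses that we adopt below. Their second-order theory supposes in addition that there are finitely many junctions.

\paragraph{Scope of the paper}
We assume nothing about the set of junctions. We assume instead that $x^\star$ consists of finitely many \emph{regular extremals} (Definition~\ref{def:reg}). These are solutions of the first-order conditions of a smooth problem, with continuous control and multipliers, that satisfy the strengthened Legendre--Clebsch and linear independence conditions. Piecewise smooth minimizers of arbitrary problems \eqref{eqn:OCP} with locally Lipschitz data are included as a trivial case.

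First, we show that at accuracy $\vartheta$ only $\cO(\vartheta^{-\eps})$ junctions matter, for every $\eps>0$ (Theorem~\ref{thm:junctions}). This is the main work.

Second, we deduce that $h^{-\eps}$ added nodes give
\[
F(x_h)-F(x^\star)\leq Ch^d,\qquad r(x_h)\leq Ch^d
\]
for all $d\geq1$, without quasi-uniformity (Theorem~\ref{thm:main}). Here $x_h$ minimizes \eqref{eqn:PB}, up to a tolerance and with exact integrals, among the discrete functions in a ball on which $F$ is bounded below. The gain in the exponent is elementary: we compare with $x^\star$, where $r$ is quadratic in the approximation error.

Third, we treat a control-affine class with independent state constraints, a cost that is quadratic and strictly convex in the control, and a free final state. There the hypotheses hold for every local minimizer, and another choice of $\omega$ gives $r(x_h)=\cO(h^{2d})$ and $|F(x_h)-F(x^\star)|=\cO(h^{d/2})$ (Corollary~\ref{cor:two}).

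\paragraph{Structure}
Section~2 states the assumptions. Section~3 counts the junctions that matter. Section~4 proves convergence of the finite element method. Section~5 discusses the added nodes and gives the counterexamples.

\section{Parameters of the problem and the method}

\paragraph{Regular extremals}
Consider a problem in explicit form with state $\xi$, control $u$ and $C^\infty$ data $\ell,a,g_i$, which are functions of $(\xi,u,t)$:
\begin{equation}\label{eqn:explicit}
\min\int\ell\dd t\quad\text{s.t.}\quad\dot\xi=a,\qquad g_i=0\ \ (i\in\cE),\qquad g_i\geq0\ \ (i\in\cI).
\end{equation}
The index sets are finite. Put $g_i^{[0]}:=g_i$ and $g_i^{[l+1]}:=\partial_tg_i^{[l]}+\partial_\xi g_i^{[l]}a$. Each constraint has an order $q_i\geq0$, such that $g_i^{[l]}$ is independent of $u$ for $l<q_i$. Thus $G_i:=g_i^{[q_i]}$ is the $q_i$-th time derivative of $g_i$ along trajectories. Control and mixed constraints have order $0$. Equality constraints of positive order give differential-algebraic equations of higher index. Let
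\[
H:=\ell+p\tp a-\sum_{i\in\cE\cup\cI}\eta_iG_i .
\]

\begin{defn}[Regular extremal]\label{def:reg}
A regular extremal on a compact interval consists of functions $\xi,p\in C^1$ and $u,\eta\in C^0$ with the following properties. They satisfy
\[
\dot\xi=a,\qquad\dot p=-\nabla_\xi H,\qquad\nabla_uH=0,\qquad g_i=0\ \ (i\in\cE),\qquad g_i\geq0\ \ (i\in\cI).
\]
For $i\in\cI$, the distribution $\mu_i:=(-1)^{q_i}\eta_i^{(q_i)}$ is a finite non-negative measure on the open interval, and $g_i\mu_i=0$. Finally, with $\cI(t)$ the set of inequality constraints active at time $t$, the following hold at every $t$.
\begin{enumerate}
\item[(R1)] The vectors $\nabla_uG_i$, $i\in\cE\cup\cI(t)$, are linearly independent.
\item[(R2)] $\nabla_{uu}^2H$ is positive definite on the orthogonal complement of $\{\nabla_uG_i:i\in\cE\}$.
\end{enumerate}
\end{defn}

These are the first-order conditions in the so-called alternative form, see \cite{Hager,BH}. (R1) is the linear independence condition, and (R2) is the strengthened Legendre--Clebsch condition.

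\paragraph{Assumptions on the problem}
Fix a local minimizer $x^\star$ of \eqref{eqn:OCP} and $\delta\in(0,\infty]$. Put $\cB:=\{x\in\cX:\|x-x^\star\|_\cX\leq\delta\}$. We call $x\in\cX$ \emph{discrete} if it is piecewise polynomial with finitely many pieces.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(A1)] $f,c,b$ are locally Lipschitz. There is $F_{\min}\in\R$ with $F(x)\geq F_{\min}$ for all discrete $x\in\cB$ with $z\geq0$.
\item[(A2)] $\overline\Omega$ is a finite union of compact intervals, on each of which $(\dot y^\star,z^\star)=\Theta(\xi,u,t)$ a.e., for some regular extremal and some $C^\infty$ map $\Theta$.
\end{enumerate}
\end{assumption}

If $x^\star$ is piecewise smooth, as assumed in \cite{N17}, then (A2) holds with $\Theta$ depending on $t$ alone. The new case arises when \eqref{eqn:OCP} is the \emph{slack form} of \eqref{eqn:explicit}, with any point constraints. By this we mean
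\[
y=(\xi,Y),\quad u=\dot Y,\quad Y(t_0)=0,\quad f=\ell,\quad c=(\dot\xi-a,\ g_\cE,\ g_\cI-z).
\]
Then $\Theta=(a,u,g_\cI)$, and (A2) asks that the minimizer be piecewise a regular extremal.

\paragraph{Method-parameters}
The method uses a degree $d\geq1$, a mesh-size $h$, an exponent $\eps\in(0,1]$, and parameters $\omega>0$ and $0<\tau\leq\omega^2$. We set $F_{\omega,\tau}(x):=+\infty$ unless $z>0$ a.e.

\paragraph{Notation for the analysis}
We write $\|\cdot\|_T$ for the norm of $L^2(T)$ and $\cP_k$ for the polynomials of degree at most $k$. A triangulation of an interval is a finite family of disjoint open subintervals that covers it up to finitely many points. The constant $C$ may change from line to line.

\section{Complementarity approach}

We first define a defect that measures how far a solution is from having a constant active set. We show for linear systems that few cuts reduce this defect by a large factor. Then we apply this result repeatedly to a regular extremal.

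\paragraph{Pairs and their defect}
A \emph{pair of order} $q\geq0$ on a bounded open interval $J$ consists of $v,\eta\in C^0(\overline J)$, together with $\varphi\in C^q(\overline J)$, such that
\[
v=\varphi^{(q)},\qquad\varphi\geq0,\qquad\mu:=(-1)^q\eta^{(q)}\geq0,\qquad\varphi\mu=0,
\]
where $\mu$ is a finite measure on $J$. On an interval where $\varphi>0$, the function $\eta$ is a polynomial of degree less than $q$.

For $m$ pairs $(v_i,\eta_i)$ of orders $q_i$ and an open interval $T\subset J$, put
\[
D_i(T):=\begin{cases}
\min\{\|v_i\|_T,\|\eta_i\|_T\}&\text{if }q_i=0,\\
0&\text{if $q_i\geq1$ and $\varphi_i>0$ on }T,\\
\|v_i\|_T&\text{otherwise.}
\end{cases}
\]
The \emph{defect} is given by $D(T)^2:=\sum_iD_i(T)^2$, and by $D(\cT)^2:=\sum_{T\in\cT}D(T)^2$ for a triangulation. Refinement does not increase it.

The subscripts $0$ and $+$ select the components with $q_i=0$ and $q_i\geq1$. We call $T$ \emph{free} if $\varphi_i>0$ on $T$ for at least one $i$ with $q_i\geq1$.

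\paragraph{Two auxiliary results}
Given a pair of order $q\geq1$, call a bounded continuous function $\hat w$ on $T$ \emph{dissipative} if $(-1)^q\hat w^{(q)}$ is a measure whose product with $\varphi$ is non-positive. Then
\begin{equation}\label{eqn:diss}
\int_T\hat w\,(\chi\varphi)^{(q)}\dd t\leq0\qquad\text{for all }0\leq\chi\in C_c^\infty(T).
\end{equation}
Constants and $\eta$ are dissipative. Subtracting a polynomial from $\eta$ can destroy this property. The next lemma restores it approximately.

\begin{lem}[Dissipative approximation]\label{lem:diss}
Let $(v,\eta)$ be a pair of order $q\geq1$ on $J$. Let $P\in\cP_k$, $w:=\eta-P$, $\beta>0$ and $L\in\N$. There are a function $\rho\geq0$ with $\|\rho\|_J\leq2^{-L}\|w\|_J$ and a triangulation of $J$ into at most $CL$ intervals, on each of which some dissipative $\hat w$ satisfies
\[
|w-\hat w|\leq\beta|w|+\rho .
\]
The constant $C$ depends only on $k,q,\beta$.
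\end{lem}
\begin{pf}
Let $\nu:=(-1)^qP^{(q)}$, so that $(-1)^qw^{(q)}=\mu-\nu$. After at most $k$ cuts we may assume that $\nu$ has one sign on $J$, since the squared bounds for $\rho$ add up. If $\nu\geq0$, then $\varphi(\mu-\nu)\leq0$, and we take $\hat w=w$ and $\rho=0$.

Let $\nu\leq0$, so that $(-1)^qw^{(q)}\geq|\nu|$. Put $W:=|J|^{-1/2}\|w\|_J$, which we may assume positive. Take a fixed non-negative bump function on $(0,1)$, and let $\psi$ be its affine transplant to $J$. Equivalence of norms on $\cP_k$ gives
\[
|J|\,\|\nu\|_{L^\infty(J)}\leq C\int_J\psi|\nu|\dd t\leq C\int_Jw\,\psi^{(q)}\dd t\leq C|J|^{1-q}W .
\]
Integrating $q$ times, we find a polynomial $Q$ with $(-1)^qQ^{(q)}=\nu$ and $|Q|\leq C_0W$ on $J$. The function $w+Q$ is dissipative, because $(-1)^q(w+Q)^{(q)}=\mu$.

The derivative $w^{(q-1)}$ is monotone, and a monotone function changes sign at most once. Descending through the derivatives, we split $J$ into at most $2^q$ intervals on which $w$ is monotone and has one sign. Put $\rho:=2^{-L}W$, and divide each of these intervals according to the size of $|w|$.
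\begin{itemize}
\item Where $|w|\leq\rho$, take $\hat w=0$.
\item Where $|w|\geq C_0W/\beta$, take $\hat w=w+Q$.
\item Cut the rest at the levels $|w|=(1+\beta)^n\rho$, $n\in\N$. This gives at most $CL$ intervals. On each, take for $\hat w$ the constant with the sign of $w$ and modulus $\inf|w|$.
\end{itemize}
The required bound holds in all three cases.
\end{pf}

The second result says that $v_+$ decays exponentially in the number of contacts. Its proof is a Caccioppoli inequality followed by Widman's hole-filling argument \cite{Widman}, with distance counted in contacts.

\begin{lem}[Decay across contacts]\label{lem:decay}
Consider $m$ pairs on $T$, at least one of positive order. Suppose that dissipative functions $\hat w=(\hat w_i)_{q_i\geq1}$ and a function $0\leq\sigma\in L^2(T)$ satisfy, a.e. in $T$,
\begin{equation}\label{eqn:coercive}
|v_+|^2\leq\Lambda\,(\hat w\tp v_++\sigma^2),\qquad|\hat w|\leq\Lambda\,(|v_+|+\sigma).
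\end{equation}
Then for each $L\in\N$ there is a triangulation of $T$ into at most $CL$ free intervals and one further, possibly empty, interval $T_*$ with
\[
\|v_+\|_{T_*}^2\leq4^{-L}\|v_+\|_T^2+C\|\sigma\|_T^2 .
\]
The constant $C$ depends only on $\Lambda$, $m$ and the orders.
\end{lem}
\begin{pf}
Call an open interval \emph{full} if each $\varphi_i$ with $q_i\geq1$ has at least $q_i$ distinct zeros in it. An interval that is not full splits into at most $\bar q:=\max q_i$ free intervals. On a full interval $S$, Rolle's theorem gives a zero of each $\varphi_i^{(l)}$ with $l<q_i$. Hence
\begin{equation}\label{eqn:poincare}
\|\varphi_i^{(q_i-l)}\|_S\leq|S|^l\,\|v_i\|_S\qquad(0\leq l\leq q_i).
\end{equation}

We define a subinterval $T'$ of $T=(s_0,s_1)$. If $T$ is not full, let $T':=\emptyset$. Otherwise put
\[
s_0':=\inf\{s:(s_0,s)\text{ is full}\},\qquad s_1':=\sup\{s:(s,s_1)\text{ is full}\},
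\]
and let $T':=(s_0',s_1')$, which is empty if $s_0'\geq s_1'$. A full interval stays full when shortened slightly. So neither $(s_0,s_0')$ nor $(s_1',s_1)$ is full, and $T\setminus T'$ splits into at most $2\bar q$ free intervals.

Let $s_0'<s<s'<s_1'$. The two intervals $S=(s_0,s)$ and $S=(s',s_1)$ are full. Choose $\chi\in C_c^\infty(T)$ with $0\leq\chi\leq1$, with $\chi=1$ on $[s,s']$, and with $|\chi^{(l)}|\leq C|S|^{-l}$ on each $S$ for $l\leq\bar q$. Leibniz' rule, \eqref{eqn:diss} and \eqref{eqn:poincare} give
\[
\int_T\chi\hat w_iv_i\dd t\leq-\sum_{l=1}^{q_i}\binom{q_i}l\int_T\hat w_i\,\chi^{(l)}\varphi_i^{(q_i-l)}\dd t\leq C\sum_S\|\hat w_i\|_S\|v_i\|_S .
\]
We sum over $i$, use both parts of \eqref{eqn:coercive}, and let $s\to s_0'$ and $s'\to s_1'$. This yields
\[
\|v_+\|_{T'}^2\leq C_1\big(\|v_+\|_{T\setminus T'}^2+\|\sigma\|_T^2\big),
\]
which also holds if $T'=\emptyset$. Adding $C_1\|v_+\|_{T'}^2$ to both sides, we find
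\[
\|v_+\|_{T'}^2\leq\kappa\big(\|v_+\|_T^2+\|\sigma\|_T^2\big),\qquad\kappa:=\frac{C_1}{1+C_1}<1 .
\]
Apply the operation $T\mapsto T'$ a total of $n\leq CL$ times, where $\kappa^n\leq4^{-L}$, and call the result $T_*$. Summing the geometric series gives the claim.
\end{pf}

\paragraph{Linear form}
We now couple the pairs through a positive definite matrix.

\begin{thm}[Reduction of the defect]\label{thm:linear}
Consider $m$ pairs of orders at most $k$ on $J$, with
\[
\eta=Av+P+e,\qquad P\in\cP_k^m .
\]
Assume $\lambda\tp A\lambda\geq\alpha|\lambda|^2$ for all $\lambda\in\R^m$, where $\alpha>0$. Then for each $L\in\N$ there is a triangulation $\cT$ of $J$ into at most $C_2L^{2m}$ intervals with
\begin{equation}\label{eqn:linear}
D(\cT)\leq C_2\big(2^{-L}D(J)+\|e\|_J\big).
\end{equation}
The constant $C_2$ depends only on $A$ and $k$.
\end{thm}
\begin{pf}
We use induction on $m$. The case $m=0$ is trivial.

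\emph{Step 1: free intervals.} Let $q_i\geq1$ and $\varphi_i>0$ on $T$. Then $\eta_i\in\cP_k$ on $T$, and $D_i$ vanishes on all subintervals. Solve the $i$-th equation for $v_i$ and insert the result into the others. This gives a system of the same form for $m-1$ pairs, with an error bounded by $C|e|$. Its matrix is a Schur complement of $A$, hence again positive definite. By induction, the theorem holds on every free interval, with $CL^{2m-2}$ pieces.

We may therefore assume that $J$ is not free. Then $\|v_+\|_J\leq D(J)$. It suffices to split $J$ into at most $CL^2$ intervals such that the total defect of the non-free ones obeys a bound of the form \eqref{eqn:linear}. Indeed, we can then apply the induction on each free interval and sum the squared estimates.

\emph{Step 2: a reference solution.} For each $t$ we seek $\bar v$ and $\bar\eta$ with
\[
\bar\eta=A\bar v+P,\qquad\bar v_+=0,\qquad\bar v_0\geq0,\quad\bar\eta_0\geq0,\quad\bar v_0\tp\bar\eta_0=0 .
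\]
This is a linear complementarity problem with the positive definite matrix $A_{00}$, and such a problem always has a solution \cite{CPS}. For each $i$ with $q_i=0$, choose whether $\bar v_i$ or $\bar\eta_i$ is to vanish. Every such choice determines candidates $\bar v,\bar\eta\in\cP_k^m$. Cut $J$ at the roots of all non-zero components of all candidates. This gives at most $C$ intervals, which we call cells. On a cell, a candidate that has the right signs at one point has them everywhere. We fix one such candidate per cell.

Put $\Delta:=v-\bar v$ and $w:=\eta-\bar\eta=A\Delta+e$. Complementarity gives $w_0\tp\Delta_0=-\eta_0\tp\bar v_0-\bar\eta_0\tp v_0\leq0$. Hence
\[
\alpha|\Delta_0|^2\leq\Delta_0\tp(w_0-A_{0+}v_+-e_0)\leq C|\Delta_0|\,(|v_+|+|e|)
\]
and $\alpha|\Delta|^2\leq\Delta\tp(w-e)\leq w_+\tp v_++|\Delta||e|$. It follows that
\begin{equation}\label{eqn:pointwise}
|\Delta|+|w|\leq C_3(|v_+|+|e|),\qquad\frac\alpha2|v_+|^2\leq w_+\tp v_++\frac1{2\alpha}|e|^2 .
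\end{equation}
For $q_i=0$, one of $\bar v_i,\bar\eta_i$ vanishes on the whole cell. So every interval $T$ inside a cell satisfies
\begin{equation}\label{eqn:defect}
D(T)\leq\|\Delta\|_T+\|w\|_T\leq C\big(\|v_+\|_T+\|e\|_T\big).
\end{equation}
If all orders are zero, this finishes the proof.

\emph{Step 3: decay.} On each cell apply Lemma~\ref{lem:diss} to each $w_i$ with $q_i\geq1$, taking $\beta:=\alpha/(4C_3)$. The common refinement has at most $CL$ intervals. On each of them we have dissipative functions $\hat w$ with $|w_+-\hat w|\leq\beta|w|+\rho$, where
\[
\|\rho\|_J\leq2^{-L}\|w\|_J\leq C2^{-L}\big(D(J)+\|e\|_J\big).
\]
By \eqref{eqn:pointwise},
\[
\frac\alpha4|v_+|^2\leq\hat w\tp v_++C(|e|+\rho)|v_+|+C|e|^2,\qquad|\hat w|\leq C(|v_+|+|e|+\rho).
\]
Young's inequality gives \eqref{eqn:coercive} with $\sigma=C(|e|+\rho)$. Now apply Lemma~\ref{lem:decay} on each interval. We obtain at most $CL^2$ free intervals and at most $CL$ intervals $T_*$. By \eqref{eqn:defect},
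\[
\sum_{T_*}D(T_*)^2\leq C\big(4^{-L}\|v_+\|_J^2+\|e\|_J^2+\|\rho\|_J^2\big)\leq C\big(4^{-L}D(J)^2+\|e\|_J^2\big).
\]
This is the splitting required in Step~1.
\end{pf}

\paragraph{Non-linear form}
Fix a regular extremal and a time $\bar t$ in its interval. Let $J$ be a short open subinterval with end-point $\bar t$. For $i\in\cI\setminus\cI(\bar t)$, the multiplier $\eta_i$ is a fixed polynomial on $J$, and we insert it into $H$. For $i\in\cI(\bar t)$, put $\varphi_i:=g_i$ and $v_i:=G_i$, evaluated along the extremal. This defines $m:=|\cI(\bar t)|$ pairs. Let $\zeta:=(t,\xi,p)$ and consider
\[
\nabla_uH=0,\qquad G_i=0\ \ (i\in\cE),\qquad G_i=v_i\ \ (i\in\cI(\bar t))
\]
as equations for $u$ and $(\eta_i)_{i\in\cE\cup\cI(\bar t)}$. At $\bar t$, and with $\zeta$ fixed, the linearized equations for increments $u',\eta',v'$ are
\[
\nabla^2_{uu}H\,u'=\sum_i\eta_i'\nabla_uG_i,\qquad\nabla_uG_i\tp u'=0\ \ (i\in\cE),\qquad\nabla_uG_i\tp u'=v_i'\ \ (i\in\cI(\bar t)).
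\]
They imply
\begin{equation}\label{eqn:monotone}
\sum_{i\in\cI(\bar t)}v_i'\eta_i'=(u')\tp\nabla^2_{uu}H\,u' .
\end{equation}
If $v'=0$, then $u'=0$ by (R2) and $\eta'=0$ by (R1). So the implicit function theorem applies. From now on write $\eta=(\eta_i)_{i\in\cI(\bar t)}$. By continuity of the extremal, on a short $J$ we have
\begin{equation}\label{eqn:normal}
u=U(\zeta,v),\qquad\dot\zeta=\Phi(\zeta,v),\qquad\eta=\Psi(\zeta,v),
\end{equation}
with maps that are smooth near the \emph{base point} $(\zeta(\bar t),v(\bar t))$. Let $A:=\partial_v\Psi$ at this point. Since $v'\neq0$ forces $u'\neq0$, the matrix $A$ is positive definite by \eqref{eqn:monotone} and (R2).

\begin{lem}[Smooth arcs]\label{lem:arcs}
Let $k\in\N$ and let $J$ be short enough. Then the following hold for every open interval $T\subset J$, with constants independent of $T$.
\begin{enumerate}[(i)]
\item There are $C^\infty$ functions $(\hat\zeta,\hat v)$ on $T$, with values in a small ball around the base point and with bounded derivatives of each order, such that $\|\zeta-\hat\zeta\|_T+\|v-\hat v\|_T\leq CD(T)$.
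\item There is $P\in\cP_k^m$ with $\|\eta-Av-P\|_T\leq\kappa_JD(T)+C|T|^{k+1/2}$, where $\kappa_J\to0$ as $|J|\to0$.
\end{enumerate}
\end{lem}
\begin{pf}
We select one member $\theta_i$ of each pair and a polynomial $\hat\theta_i$.
\begin{itemize}
\item If $q_i\geq1$ and $\varphi_i>0$ on $T$, let $\theta_i=\hat\theta_i=\eta_i$.
\item If $q_i\geq1$ and $\varphi_i$ has a zero in $T$, let $\theta_i=v_i$ and $\hat\theta_i=0$.
\item If $q_i=0$, let $\theta_i$ be a member of smaller norm on $T$, and let $\hat\theta_i=0$.
\end{itemize}
Then $\|\theta-\hat\theta\|_T=D(T)$. Since $\mu_i$ is finite, the derivatives $\eta_i^{(l)}$ with $l<q_i$ are bounded on $J$. Thus all derivatives of $\hat\theta$ are bounded independently of $T$.

In the last two cases we have $\theta_i(\bar t)=0$ if $J$ is short. Indeed, if $q_i\geq1$ and $v_i(\bar t)\neq0$, then by Rolle's theorem $\varphi_i$ has finitely many zeros near $\bar t$, and hence none in a short $J$. If $q_i=0$ and one member is positive at $\bar t$, then the other vanishes on a short $J$ and is selected. Therefore $|\hat\theta(t)-\theta(\bar t)|\leq|\theta(t)-\theta(\bar t)|$ on $T$.

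All principal submatrices of $A$ are invertible. So for each of the $2^m$ selections we can solve \eqref{eqn:normal} locally for $v=V(\zeta,\theta)$, with $V$ smooth. Define $(\hat\zeta,\hat v)$ by
\[
\frac{\mathrm d\hat\zeta}{\mathrm dt}=\Phi(\hat\zeta,\hat v),\qquad\hat v=V(\hat\zeta,\hat\theta),\qquad\hat\zeta=\zeta\ \text{ at the left end of }T .
\]
For short $J$ the solution exists on $T$, and its distance from the base point tends to zero with $|J|$, uniformly in $T$. Differentiating the equations bounds its derivatives of each order. Gr\"onwall's inequality gives $\sup_T|\zeta-\hat\zeta|\leq C\int_T|\theta-\hat\theta|\dd t$. Hence
\[
\|\zeta-\hat\zeta\|_T\leq C|T|\,D(T),\qquad\|v-\hat v\|_T\leq CD(T),
\]
which proves (i).

For (ii), let $R(\zeta,v):=\Psi(\zeta,v)-Av$. Since $\partial_vR$ vanishes at the base point, the last two estimates give $\|R(\zeta,v)-R(\hat\zeta,\hat v)\|_T\leq\kappa_JD(T)$ with $\kappa_J\to0$. Take for $P$ a Taylor polynomial of $t\mapsto R(\hat\zeta(t),\hat v(t))$.
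\end{pf}

We can now count the junctions that matter.

\begin{thm}[Effective number of junctions]\label{thm:junctions}
Assume (A2) and let $k\in\N$. For every $\vartheta\in(0,1]$ there are a set $Z\subset\Omega$ of at most $C\vartheta^{-1/k}$ points and a function $\hat X\in C^\infty(\Omega\setminus Z)$ with
\[
\|(\dot y^\star,z^\star)-\hat X\|_\Omega\leq\vartheta,\qquad\sup_{\Omega\setminus Z}|\hat X^{(l)}|\leq B_l\quad(l=0,1,2,\dots).
\]
The constants $C$ and $B_l$ do not depend on $\vartheta$.
\end{thm}
\begin{pf}
We may assume that $k$ is at least as large as all orders. It suffices to prove the claim on a short interval $J$ on either side of each time $\bar t$ of each extremal. By compactness, finitely many such intervals cover $\Omega$ up to finitely many points.

Let $C_2$ be the constant of Theorem~\ref{thm:linear} for $A$ and $k$. Put $M:=\lceil C_2L^{2m}\rceil$ and $K:=2M$. Since $K$ grows polynomially in $L$, we can first fix $L$ and then shorten $J$ so that
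\[
C_2\,(2^{-L}+\kappa_J)\leq\tfrac12K^{-k}.
\]
By Lemma~\ref{lem:arcs}(ii) and Theorem~\ref{thm:linear}, every open interval $T\subset J$ has a triangulation $\cT_T$ into at most $M$ intervals with
\begin{equation}\label{eqn:step}
D(\cT_T)\leq\tfrac12K^{-k}D(T)+C|T|^{k+1/2}.
\end{equation}

Start with $\cT_0:=\{J\}$. To obtain $\cT_{n+1}$, overlay $\cT_n$ with the uniform triangulation of $J$ into $K^n$ intervals, and replace each resulting interval $T$ by $\cT_T$. Then $|\cT_{n+1}|\leq M(|\cT_n|+K^n)$, so $|\cT_n|\leq K^n$ by induction. The overlay does not increase the defect, and its intervals satisfy $\sum|T|^{2k+1}\leq CK^{-2nk}$. Thus \eqref{eqn:step} and Minkowski's inequality give
\[
D(\cT_{n+1})\leq\tfrac12K^{-k}D(\cT_n)+CK^{-nk}.
\]
It follows that $D(\cT_n)\leq CK^{-nk}$.

On each $T\in\cT_n$ take the functions of Lemma~\ref{lem:arcs}(i), with $\hat\zeta=(t,\hat\xi,\hat p)$, and put $\hat X:=\Theta(\hat\xi,U(\hat\zeta,\hat v),t)$. The derivatives of $\hat X$ are bounded as claimed, and
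\[
\|(\dot y^\star,z^\star)-\hat X\|_J\leq CD(\cT_n)\leq CK^{-nk}.
\]
Choose the least $n$ for which the right-hand side is at most $\vartheta$. Then $K^n\leq C\vartheta^{-1/k}$, and we take for $Z$ the nodes of $\cT_n$.
\end{pf}

\section{Finite Element Method (FEM)}

We define the discrete problem, construct a comparison function and deduce the convergence result. Afterwards we verify its hypotheses for a class of problems.

\paragraph{Finite element space and discrete problem}
Each component of $x$ has its own triangulation of $\Omega$, with intervals of length at most $h$. These base meshes are otherwise arbitrary. For a finite set $Z\subset\Omega$, insert the points of $Z$ into every base mesh. Let $\cX_{h,d}(Z)\subset\cX$ consist of the functions whose components are piecewise in $\cP_d$ on the resulting meshes.

Given a search set $\cV$ of discrete functions, a \emph{numerical solution} is any $x_h\in\cV\cap\cB$ with
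\begin{equation}\label{eqn:discrete}
F_{\omega,\tau}(x_h)\leq\inf_{\cV\cap\cB}F_{\omega,\tau}+\omega .
\end{equation}
Our main example needs no knowledge of the junctions:
\[
\cV_h^\eps:=\bigcup_{|Z|\leq h^{-\eps}}\cX_{h,d}(Z).
\]

\begin{lem}[Comparison function]\label{lem:comparison}
Assume (A2), and let $d\geq1$ and $\eps\in(0,1]$. For small $h$ there is a set $Z_h$ of at most $h^{-\eps}$ points such that, for all base meshes, some $\tilde x=(\tilde y,\tilde z)\in\cX_{h,d}(Z_h)$ satisfies
\[
\tilde z\geq0,\qquad\|\tilde y\|_{W^{1,\infty}}+\|\tilde z\|_{L^\infty}\leq C,\qquad\|\tilde x-x^\star\|_\cX\leq Ch^d .
\]
\end{lem}
\begin{pf}
Apply Theorem~\ref{thm:junctions} with $\vartheta:=h^{2d+1}$ and $k>(2d+1)/\eps$. For small $h$, the resulting set $Z_h$ has at most $h^{-\eps}$ points.

Let $\hat z$ be a component of $\hat X$ that approximates a component of $z^\star$. Let $t$ lie in an interval of $\Omega\setminus Z_h$ of length at least $\vartheta$. Then $\hat z\leq\hat z(t)+B_1\vartheta$ on a subinterval of length $\vartheta$. Since $z^\star\geq0$, we get $\vartheta^{1/2}(-\hat z(t)-B_1\vartheta)\leq\vartheta$, and so $\hat z(t)\geq-Ch^d$.

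On the intervals shorter than $\vartheta$, replace $\hat X$ by zero. Their total length is at most $2h^{-1}\vartheta$, so this changes $\hat X$ by at most $Ch^d$ in $L^2$.

Next replace each component, on each interval of its refined mesh, by a Taylor polynomial of degree $d-1$. The pointwise change is at most $Ch^d$. Integrate the first $n_y$ components from $y^\star(t_0)$ to obtain $\tilde y$. Add a constant $Ch^d$ to the others to obtain $\tilde z\geq0$.
\end{pf}

\paragraph{General convergence result}
The proof below is the usual comparison argument for penalty methods, cf.\ \cite[Proposition~1]{NK18}.

\begin{thm}[Convergence]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $d\geq1$ and $\eps\in(0,1]$. Let $h,\omega>0$ be sufficiently small and $0<\tau\leq\omega^2$. Let $\cV$ be $\cV_h^\eps$, or any other set of discrete functions that contains the space $\cX_{h,d}(Z_h)$ of Lemma~\ref{lem:comparison}. Then numerical solutions exist, and each of them satisfies
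\begin{equation}\label{eqn:master}
F(x_h)-F(x^\star)+\frac{r(x_h)}{2\omega}\leq C\Big(\omega+\frac{h^{2d}}\omega\Big).
\end{equation}
In particular, for $\omega=h^d$,
\[
F(x_h)-F(x^\star)\leq Ch^d,\qquad r(x_h)\leq Ch^d .
\]
The constant $C$ is independent of $h,\omega,\tau$, $\cV$ and the base meshes.
\end{thm}
\begin{pf}
Add $\omega$ to each component of $\tilde z$ in Lemma~\ref{lem:comparison}, and call the result $x'$. Then $\|x'-x^\star\|_\cX\leq C(h^d+\omega)$, so $x'\in\cV\cap\cB$. The arguments of $f,c,b$ at $x'$ and at $x^\star$ stay in a fixed bounded set, and $c$ and $b$ vanish at $x^\star$. By (A1),
\[
|F(x')-F(x^\star)|+\sqrt{r(x')}\leq C(h^d+\omega).
\]
Since $z'\geq\omega$, the barrier term is at most $C\tau\log(1/\omega)\leq C\omega$. Using $2h^d\leq\omega+h^{2d}/\omega$, we obtain
\[
F_{\omega,\tau}(x')\leq F(x^\star)+C\big(\omega+h^{2d}/\omega\big).
\]
On the other hand, $\tau\log s\leq\frac\omega2s^2$ for $s>0$. Hence $F_{\omega,\tau}\geq F+r/(2\omega)$ for discrete functions. By (A1) the infimum in \eqref{eqn:discrete} is finite, so numerical solutions exist, and \eqref{eqn:master} follows. For $\omega=h^d$ we conclude with $r(x_h)\geq0$ and $F(x_h)\geq F_{\min}$.
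\end{pf}

The theorem in \cite{N17} is worded for every local minimizer of the discrete problem. Under our assumptions such a statement would be false. Take $n_y=1$, $n_z=0$, $f=0$, $b=0$ and $c=\min\{1,|\dot y-2|\}$. Then $y=0$ is a local minimizer of \eqref{eqn:PB} in every finite element space, and its residual is $|\Omega|$. This is why \eqref{eqn:discrete} minimizes over a fixed ball.

\paragraph{A class defined by the data}
Consider the slack form of \eqref{eqn:explicit} under the following conditions.
\begin{enumerate}
\item[(D1)] $a$ is affine in $u$, and $\ell$ is a quadratic polynomial in $u$ with positive definite Hessian. The coefficients are arbitrary smooth functions of $(\xi,t)$.
\item[(D2)] $\cE=\emptyset$ and all $q_i\geq1$. At every $(\xi,t)$ with $g\geq0$, the vectors $\nabla_uG_i$ of the active constraints are linearly independent.
\item[(D3)] The only point constraint on $\xi$ is $\xi(t_0)=\xi_0$, and $g(\xi_0,t_0)>0$.
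\end{enumerate}
This class contains non-convex problems and problems of Robbins' type. The arguments in the next lemma are classical; see \cite{JLS,BH} for the continuity of the control and \cite{Robinson} for the error bound.

\begin{lem}[Verification of the hypotheses]\label{lem:class}
Under (D1)--(D3), every local minimizer $x^\star\in\cX$ satisfies Assumption~\ref{ass} for each finite $\delta$. If $\delta$ is small, then for each $x\in\cB$ with $z\geq0$ there is a feasible $x^\circ$ with $\|x-x^\circ\|_\cX\leq Cr(x)^{1/4}$.
\end{lem}
\begin{pf}
By (D1), $F$ is Lipschitz on bounded subsets of $\cX$, which gives (A1). Near $u^\star$, the solution $\xi[u]$ of the state equation is a $C^1$ map from $L^2$ to $H^1$. So the reduced cost and the map $\Gamma(u):=g(\xi[u],\cdot)\in C^0(\overline\Omega)^{\cI}$ are of class $C^1$.

The cone of non-negative continuous functions has interior points, so the Fritz John rule \cite{BS} applies. It gives $\lambda_0\geq0$ and finite measures $\mu_i\geq0$ on $\overline\Omega$, not all zero, such that $g_i\mu_i=0$ and $\lambda_0\int\ell\dd t-\sum_i\int\Gamma_i\dd\mu_i$ is stationary at $u^\star$. Put
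\[
\eta_i(s):=\int_{(s,t_E]}\frac{(t-s)^{q_i-1}}{(q_i-1)!}\dd\mu_i(t).
\]
Then $(-1)^{q_i}\eta_i^{(q_i)}=\mu_i$ on $\Omega$. By Taylor's formula at $t_0$, the integrals $\int\Gamma_i\dd\mu_i$ and $\int\eta_iG_i\dd t$ differ by a constant independent of $u$. Let $H$ be formed with $\lambda_0\ell$, and let $\dot p=-\nabla_\xi H$, $p(t_E)=0$. Stationarity then means $\nabla_uH=0$ a.e.

Suppose $\lambda_0=0$. Let $\bar t>t_0$ be the last point in the supports of the $\mu_i$. Then $p(\bar t)=0$. Just before $\bar t$, we have $\eta_i=0$ for all $i\notin\cI(\bar t)$, so $\nabla_uH=0$ and (D2) give $|\eta|\leq C|p|$. By Gr\"onwall's inequality, $p$ and $\eta$ vanish a.e. there. But $\eta_i>0$ before $\bar t$ whenever $\bar t$ lies in the support of $\mu_i$. This is a contradiction, so we can take $\lambda_0=1$.

Solving $\nabla_uH=0$ for $u$ shows that $u$, like $\eta$, is bounded and has one-sided limits. The jumps at an interior time satisfy
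\[
\nabla^2_{uu}\ell\,[u]=\sum_i[\eta_i]\nabla_uG_i,\qquad\text{hence}\qquad[u]\tp\nabla^2_{uu}\ell\,[u]=\sum_i[\eta_i][G_i].
\]
If $[\eta_i]\neq0$, then $q_i=1$, $[\eta_i]<0$, and $g_i$ attains its minimum $0$ at that time, so $[G_i]\geq0$. Thus $[u]=0$, and then $[\eta]=0$ by (D2). At $t_0$ and $t_E$ we use the one-sided limits. Since $\nabla^2_{uu}H=\nabla^2_{uu}\ell$, we have a regular extremal on $\overline\Omega$, and (A2) holds.

We have seen that there is no multiplier with $\lambda_0=0$. By the separation theorem there is therefore $\bar u\in L^2$ with $\Gamma(u^\star)+\Gamma'(u^\star)\bar u\geq2\kappa$ for some $\kappa>0$. Let $\Gamma(u)^-$ denote the negative part. For $u$ near $u^\star$ and small $s\geq0$ we get
\[
\Gamma(u+s\bar u)\geq(1-s)\Gamma(u)+s\kappa\geq s\kappa-\|\Gamma(u)^-\|_{L^\infty}.
\]
For $x\in\cB$ with $z\geq0$, Gr\"onwall's inequality gives $\|\xi-\xi[u]\|_{H^1}+\|\Gamma(u)-z\|_\Omega\leq Cr(x)^{1/2}$. Hence
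\[
\|\Gamma(u)^-\|_{L^\infty}^2\leq C\|\Gamma(u)^-\|_\Omega\,\|\Gamma(u)\|_{H^1}\leq Cr(x)^{1/2}.
\]
Also $r(x)\leq C\delta^2$. Take $s:=\|\Gamma(u)^-\|_{L^\infty}/\kappa$, and let $x^\circ$ be the feasible point generated by $u+s\bar u$.
\end{pf}

\begin{cor}[Two-sided gap and convergence in norm]\label{cor:two}
Assume (D1)--(D3), let $x^\star$ be any local minimizer, and let $\delta$ be small. For $\omega=h^{3d/2}$, the numerical solutions of Theorem~\ref{thm:main} satisfy
\[
r(x_h)\leq Ch^{2d},\qquad|F(x_h)-F(x^\star)|\leq Ch^{d/2}.
\]
If moreover $F(x)\geq F(x^\star)+\gamma\|x-x^\star\|_\cX^2$ for some $\gamma>0$ and all feasible $x$ near $x^\star$, then $\|x_h-x^\star\|_\cX\leq Ch^{d/4}$.
\end{cor}
\begin{pf}
Take $x^\circ$ from Lemma~\ref{lem:class} for $x=x_h$. For small $\delta$, local minimality gives
\[
F(x_h)\geq F(x^\circ)-Cr(x_h)^{1/4}\geq F(x^\star)-Cr(x_h)^{1/4}.
\]
With \eqref{eqn:master} this yields $r(x_h)\leq Ch^{2d}+Ch^{3d/2}r(x_h)^{1/4}$, hence $r(x_h)\leq Ch^{2d}$. Both bounds on the gap follow. Finally, $\gamma\|x^\circ-x^\star\|_\cX^2\leq F(x^\circ)-F(x^\star)\leq Ch^{d/2}$ and $\|x_h-x^\circ\|_\cX\leq Ch^{d/2}$.
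\end{pf}

\section{Implementation and its limits}

\paragraph{The added nodes}
In $\cV_h^\eps$ the added nodes are unknowns of the non-linear program. For $\eps<1$ they contribute a vanishing fraction of all unknowns. One may also let every node move, as in \cite{NKVN}. This enlarges the search set, so Theorem~\ref{thm:main} still applies. The number of added nodes cannot be reduced to any fixed subpolynomial function of $1/h$.

\begin{thm}[Fewer nodes give at most order three]
Let $\nu:\N\to\N$ satisfy $\log\nu(N)/\log N\to0$. There is $\gamma\in C^\infty[0,1]$ such that the problem
\[
\min\int_0^1(z-\gamma)^2\dd t\quad\text{s.t.}\quad z\geq0
\]
satisfies Assumption~\ref{ass} and has the following property along a sequence $N\to\infty$. For each $d$, every $z\geq0$ of degree $d$ on the uniform mesh of size $1/N$ with at most $\nu(N)$ added nodes has $F(z)-F(z^\star)\geq N^{-3-o(1)}$.
\end{thm}
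\begin{pf}
For any smooth $\gamma$ the minimizer is $z^\star=\max\{\gamma,0\}$. It is a regular extremal with $g=u=z$ and $\eta=2(z^\star-\gamma)$. Moreover, $F(z)-F(z^\star)\geq\|z-z^\star\|_\Omega^2$ for all $z\geq0$.

Choose increasing integers $N_j$, $j\geq2$, so large that $n_j:=\nu(N_j)+1$ and $\lambda_j:=2^{-j-2}/n_j$ satisfy $\lambda_j\geq N_j^{-1/j^2}$. Divide $(2^{-j},2^{1-j})$ into $n_j$ intervals of length $4\lambda_j$. In the middle half of each, choose a midpoint $s_{ji}$ of an interval of the uniform mesh of size $1/N_j$. Take $\psi\in C_c^\infty(-1,1)$ with $\psi(s)=s$ for $|s|\leq1/2$, and put
\[
\gamma(t):=\sum_{j\geq2}\sum_{i=1}^{n_j}\lambda_j^j\,\psi\Big(\frac{t-s_{ji}}{\lambda_j}\Big).
\]
The supports are disjoint and $\lambda_j\leq2^{-j}$, so the series converges with all derivatives.

For $N=N_j$, one of the $n_j$ chosen mesh intervals contains no added node. On it, $z$ is a polynomial and $z^\star=\lambda_j^{j-1}\max\{t-s_{ji},0\}$. By scaling, there is $c_d>0$ with
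\[
\|z-z^\star\|_\Omega^2\geq c_d\,\lambda_j^{2j-2}N_j^{-3}\geq c_d\,N_j^{-3-2/j}.
\]
\end{pf}

\paragraph{Problems for which no mesh helps}
Identify $\R^2$ with $\mathbb C$ and let $\Omega=(0,1)$. Put
\[
\mathcal Ky:=t^2\dot y-(6t+\iu)y,\qquad b:=y(1)-e^{-\iu}.
\]
Problem (I) has $f=\frac12|\dot y|^2$ and $c=\mathcal Ky$. Problem (II) has $f=|\mathcal Ky|^2$ and no path constraint. Both have polynomial data and the unique minimizer $y^\star=t^6e^{-\iu/t}$.

\begin{thm}[Neither (R1) nor (R2) can be omitted]
Take $\xi=y$ and $u=\dot y$. Then $y^\star$ meets all requirements of Definition~\ref{def:reg}, except that at $t=0$ condition (R1) fails in problem (I) and condition (R2) fails in problem (II). Let $y$ be continuous and piecewise of degree $d$ on any mesh with $N$ intervals. Then the quantity
\[
E:=\|\mathcal Ky\|_\Omega^2+|b|^2,
\]
which equals $r(y)$ in (I) and $F(y)-F(y^\star)+r(y)$ in (II), satisfies
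\[
E\geq\tfrac12\big(\pi(Nd+2)\big)^{-15}.
\]
\end{thm}
\begin{pf}
In (II) take $p=0$. Then $\nabla^2_{uu}H=2t^4I$. In (I) we have $\nabla^2_{uu}H=I$, and the derivative of the constraint with respect to $u$ is $t^2I$. The conditions $u+p=t^2\eta$ and $\dot p=-(6t-\iu)\eta$ are solved by
\[
p(t)=-\frac1{\overline{y^\star(t)}}\int_0^t|\dot y^\star|^2\dd s=\cO(t^3),\qquad\eta=t^{-2}(\dot y^\star+p)=\cO(t).
\]
So $\eta\in C^0$ and $p\in C^1$ on $[0,1]$.

For the lower bound, note that $(y/y^\star)'=\mathcal Ky/(t^2y^\star)$. Integrating from $t$ to $1$ gives
\[
\Big|\frac{y(t)}{y^\star(t)}-1\Big|\leq|b|+\|\mathcal Ky\|_\Omega\Big(\int_t^1s^{-16}\dd s\Big)^{1/2}\leq\sqrt{2E}\;t^{-15/2}.
\]
If the claimed bound failed, the right-hand side would be less than $1$ at the points $t=1/(j\pi)$, $j=1,\dots,Nd+2$. There $y^\star$ is real with sign $(-1)^j$, so $\operatorname{Re}y$ would change sign $Nd+1$ times. Each sign change requires its own root of a non-zero polynomial piece, and there are at most $Nd$ such roots.
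\end{pf}

\section{Conclusion}
For minimizers that consist of regular extremals, the penalty-barrier method with $h^{-\eps}$ added nodes converges with order $d$ in the one-sided gap and the squared residual, whatever the set of junctions. No assumption on the minimizers of the penalty-barrier functional in $\cX$ is needed. Under (D1)--(D3), no assumption on the local minimizer itself is needed either.

Three matters lie outside our results. We have not analysed quadrature errors. We give no efficient algorithm for \eqref{eqn:discrete}, which is non-convex in the nodes. Finally, on arcs where (R1) or (R2) fails, we rely on piecewise smoothness. The last theorem shows that some condition is needed there.

\end{document}
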